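# Sharp step-size thresholds for relaxed hybrid steepest-descent methods in hierarchical constrained optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the relaxed hybrid steepest-descent method for an inverse strongly monotone variational inequality over the common fixed points of finitely many averaged mappings in a Hilbert space, with an optional strongly monotone third level. Several convergence theorems for this method assume that the iterates move by $o(\lambda_n)$, where $\lambda_n$ is the step size. We determine when this is true of a full sweep through the mappings.

Suppose that the iterates are bounded, that the steps are nonsummable and decrease regularly to zero, and that the third-level weights satisfy $\alpha_n/\lambda_n\downarrow0$. For compositions of projections, proximal mappings and averaged convex gradient steps, the sweep displacement is $o(\lambda_n)$ for every problem if and only if $n\lambda_n\to\infty$. For general averaged mappings the condition $n\lambda_n^2\to\infty$ is sufficient, and it is necessary when $\alpha_n=O(1/(n\log n))$. The same conditions decide whether all weak cluster points solve the variational inequality over the fixed point set. No error bound or constraint qualification is involved. In particular, the finite-dimensional theorem of Ogura and Yamada fails in infinite dimensions for every nonincreasing step sequence that it allows. We apply the results to the constrained pseudoinverse.

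**AMS Subject Classifications:** 49J40; 65K05; 47H09.

**Keywords:** hierarchical constrained optimization, variational inequality, hybrid steepest-descent method, averaged mapping, step size, weak convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space. For a closed convex set $C\subset H$ and an operator $A:H\to H$, put
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$
Suppose that $C$ is known only as the fixed point set of a nonexpansive mapping. If $A$ is strongly monotone and Lipschitz continuous, Yamada's hybrid steepest-descent method [1] converges strongly to the solution, and Xu and Kim [2] showed that the steps $1/n$ may be used. Without strong monotonicity, the basic result is finite-dimensional.

**Theorem OY** (Ogura and Yamada [3]). Let $\dim H<\infty$. Let $T$ be attracting nonexpansive (for instance, averaged) with $\mathrm{Fix}(T)$ nonempty and bounded, and let $f$ be convex with Lipschitz gradient. If $\lambda_n\ge0$, $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$, then the distance from the iterates $u_{n+1}=Tu_n-\lambda_n\nabla f(Tu_n)$ to $\mathrm{VI}(\mathrm{Fix}(T),\nabla f)$ tends to zero.

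In general Hilbert spaces, Iiduka [4] (for $N=1$) and Zeng, Wong and Yao [5] considered the following problem and algorithm.

**Problem I.** The data are:

- (i) nonexpansive mappings $T_1,\dots,T_N:H\to H$ with $F:=\bigcap_i\mathrm{Fix}(T_i)\neq\emptyset$;
- (ii) a $\nu$-inverse strongly monotone operator $A_1$ with $\Omega:=\mathrm{VI}(F,A_1)\ne\emptyset$;
- (iii) a $\beta$-strongly monotone, $L$-Lipschitz operator $A_2$.

Find the point $x^*$ of $\mathrm{VI}(\Omega,A_2)$.

**Algorithm I.** Fix $\mu>0$ and $x_0\in H$. With $[n]\in\{1,\dots,N\}$ congruent to $n$ modulo $N$, compute
$$y_n=T_{[n+1]}(x_n-\lambda_nA_1x_n),\qquad x_{n+1}=y_n-\mu\alpha_nA_2y_n. \tag{1.1}$$

We allow $\alpha_n=0$. For $N=1$ and $A_1=\nabla f$, this gives the method of Theorem OY, with $x_n=Tu_n$.

**Theorem ZWY** ([5, Theorems 3.1 and 3.2]). Let $\lambda_n\le\alpha_n\to0$ and $\sum\alpha_n=\infty$. Under the standard conditions given there on the size and variation of the parameters and on the fixed points of the cyclic products, $\{x_n\}$ is bounded. It converges strongly to $x^*$ if
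$$\|x_n-y_n\|=o(\lambda_n). \tag{1.2}$$

This theorem removes the boundedness hypothesis of [4]. It retains (1.2), which concerns the generated sequence and cannot be checked in advance. Hypotheses of the same kind occur in [6,7]. Their purpose is to force the weak cluster points into $\Omega$. Our aim is to find the parameters for which such a hypothesis is true.

Two adjustments are needed first (see Remark 3.1). In the setting of Theorem ZWY, (1.2) can hold only if $A_2x^*=0$. We therefore give $A_1$ the larger weight, in keeping with its priority; the role of the ratio of the weights is also discussed in [8]. Moreover, for $N\ge2$ the displacement has to be measured over a full sweep. The properties in question are thus:

- **(S)** $\|x_{n+N}-x_n\|=o(\lambda_n)$;
- **(W)** every weak cluster point of $\{x_n\}$ belongs to $\Omega$.

We use the following conditions:

- (C1) $\lambda_n>0$ is nonincreasing, $\lambda_n\to0$ and $\sum\lambda_n=\infty$;
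- (C2) $\alpha_n\in[0,1]$, and $\alpha_n/\lambda_n$ is nonincreasing with limit $0$;
- (C3) $\lambda_n-\lambda_{n+1}=O(\lambda_n/n)$.

For $N=1$ and bounded iterates, (C2) makes (S) equivalent to (1.2).

We call a mapping *of gradient type* if it is a finite composition of averaged mappings $I-\nabla\phi$ with $\phi$ convex. Metric projections, proximal mappings and their products are examples.

**Main Theorem.** Let $\dim H=\infty$, fix $N\ge1$ and $\mu>0$, and assume (C1)–(C3). Let (P) denote either (S) or (W).

- (i) (P) holds for every bounded sequence generated by Algorithm I with mappings of gradient type if and only if $n\lambda_n\to\infty$.
- (ii) (P) holds for every bounded sequence generated by Algorithm I with averaged mappings if $n\lambda_n^2\to\infty$. The converse is true when $\alpha_n=O(1/(n\log n))$, and in particular when $\alpha_n=0$.

Boundedness is automatic if one $T_i$ has bounded range, and our counterexamples have this property. For $\lambda_n=(n+1)^{-a}$ and $\alpha_n=0$, the theorem says the following about (S) and (W).

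| Mappings | $0<a<1/2$ | $1/2\le a<1$ | $a=1$ |
|---|---|---|---|
| gradient type | hold | hold | can fail |
| averaged | hold | can fail | can fail |

A nonincreasing square-summable sequence satisfies $n\lambda_n^2\to0$. Hence Theorem OY fails in infinite dimensions, even for the weak topology, for every nonincreasing sequence that it allows. A weak version of its conclusion holds instead for steps that are *not* square summable.

The closest earlier results rely on additional structure. When $\alpha_n$ is large compared with the relative variation of the steps, (S) follows from a contraction estimate, as in Maingé and Moudafi [9] and Marino and Xu [10]; see Remark 3.3. Cabot [11] uses an energy that is available when the levels are convex minimization problems. Other last-iterate results impose a geometric condition on the lower level, such as that of Attouch and Czarnecki [12]; see [13] for a recent instance. To our knowledge, neither threshold above has been identified before.

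Our sufficiency proof estimates the displacement of a sweep whose parameters vary slowly. For a fixed mapping, the square-root bound is classical, and perturbed versions appear in [14]. Badea and Seifert [15] obtained displacement $o(1/n)$ for products of linear projections; see also Reich and Zalas [16]. Like Hundal's example [17], our counterexamples exploit motion in infinitely many orthogonal directions. Here that motion destroys weak convergence.

Section 2 collects the tools. Section 3 proves the two halves of the Main Theorem and, under an extra condition on the data, strong convergence to $x^*$. Section 4 treats the constrained pseudoinverse.

## 2 Preliminaries

The unproved facts in this section can be found in [18], unless another source is given.

An operator $B$ is *$\nu$-inverse strongly monotone* if $\langle Bx-By,x-y\rangle\ge\nu\|Bx-By\|^2$ for all $x,y$. For $0\le\gamma\le\nu$ this gives
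$$\|x-y-\gamma(Bx-By)\|^2\le\|x-y\|^2-\nu\gamma\|Bx-By\|^2. \tag{2.1}$$
The operator $A_2$ is $\beta/L^2$-inverse strongly monotone.

A mapping $T$ is *averaged* if, for some $c>0$ and all $x,y$,
$$\|Tx-Ty\|^2\le\|x-y\|^2-c\|(I-T)x-(I-T)y\|^2. \tag{2.2}$$
It is *firmly nonexpansive* if one can take $c=1$.

A *gradient step* is an averaged mapping $I-\nabla\phi$ with $\phi$ convex and differentiable. The projection $P_C$ is a gradient step, with $\phi=\frac12d(\cdot,C)^2$. So is every proximal mapping. So is $I-\gamma\nabla f$ when $f$ is convex, $\nabla f$ is $L_f$-Lipschitz and $0<\gamma<2/L_f$.

**Proposition 2.1.**

- (i) A finite composition of averaged mappings is averaged. If the factors have a common fixed point, its fixed points are exactly their common fixed points.
- (ii) (Demiclosedness.) If $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.
- (iii) (Minty.) A point $x\in F$ belongs to $\Omega$ if and only if $\langle A_1y,x-y\rangle\le0$ for all $y\in F$.

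**Lemma 2.1** (see [19]). Let $a_n\ge0$ and $a_{n+1}\le(1-s_n)a_n+s_nt_n+\delta_n$. Suppose that $s_n\in[0,1]$, $\sum s_n=\infty$, $\limsup t_n\le0$ and $\sum|\delta_n|<\infty$. Then $a_n\to0$.

To record the effect of the third level in the counterexamples, put
$$\pi_{j,n}=\prod_{i=j}^{n-1}\Big(1-\frac{\alpha_i}2\Big),\qquad \Lambda_n=\sum_{j=0}^{n-1}\lambda_j\pi_{j,n}.$$

**Lemma 2.2.** Under (C1) and (C2), $\Lambda_n$ is nondecreasing and tends to infinity.

**Proof.** Let $a_n=\alpha_n/2$ and $\varepsilon_n=a_n/((1-a_n)\lambda_n)$. Then $\varepsilon_n$ is nonincreasing with limit $0$. From $\Lambda_{n+1}=(1-a_n)(\Lambda_n+\lambda_n)$ we get
$$1-\varepsilon_n\Lambda_{n+1}=(1-a_n)(1-\varepsilon_n\Lambda_n),\qquad \Lambda_{n+1}-\Lambda_n=(1-a_n)\lambda_n(1-\varepsilon_n\Lambda_n).$$
The first identity gives $\varepsilon_n\Lambda_n\le1$ by induction, and the second then gives monotonicity. If $\Lambda_n$ were bounded, its increments would eventually exceed $\lambda_n/4$, contrary to (C1). ∎

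## 3 Step-size thresholds for relaxed hybrid steepest-descent algorithms

We begin with sufficiency. For $q=1$, condition (3.1) below is the one that Yamada [1] used in the strongly monotone case.

**Theorem 3.1.** Assume (C1) and (C2), and let the sequence $\{x_n\}$ generated by Algorithm I be bounded. Suppose either that all $T_i$ are averaged and $q=2$, or that all $T_i$ are of gradient type and $q=1$. If
$$\lambda_n-\lambda_{n+1}=o(\lambda_n^{q+1}), \tag{3.1}$$
then:

- (a) $\|x_{n+N}-x_n\|=o(\lambda_n)$;
- (b) $\|x_n-T_ix_n\|\to0$ for each $i$, and (W) holds, so $\{x_n\}$ converges weakly if $\Omega$ is a singleton;
- (c) $A_1x_n\to A_1\bar x$ strongly for every $\bar x\in\Omega$, and $f(x_n)\to\min_Ff$ if $A_1=\nabla f$.

**Proof.** Take $m$ so large that $\mu\alpha_j\le\lambda_j\le\min\{1,\nu,\beta/L^2\}$ for $j\ge m$. Let $\ell\ge1$ be an integer, and put
$$n=m+\ell N,\qquad \rho=\|x_{n+N}-x_n\|,\qquad \sigma=\lambda_m-\lambda_{n+N}+\alpha_m.$$
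Let $D$ be the diameter of $\{x_j\}$. The letter $C$ denotes constants that may depend on the data and on a bound for $\{x_j\}$. They do not depend on $m$, $\ell$ or the auxiliary parameters chosen below.

Write $z^k=x_{m+kN}$, $u^k=z^k-z^{k+1}$ and $d_k=\|u^k\|$, so that $d_\ell=\rho$. Split the sweep from $z^k$ to $z^{k+1}$ into elementary steps:
$$z_0^k=z^k,\qquad z_i^k=z_{i-1}^k-g_i^k,\qquad g_i^k=\gamma_i^kB_iz_{i-1}^k\quad(1\le i\le p),\qquad z_p^k=z^{k+1}.$$
These steps are of two kinds.

- In a *short* step, $B_i$ is $A_1$ or $A_2$, and $\gamma_i^k$ is the corresponding $\lambda_j$ or $\mu\alpha_j$. We set $\omega_i=\lambda_m$.
- In a *long* step, $\gamma_i^k=1$. The mapping $I-B_i$ is one of the $T_j$ if $q=2$, and one of their gradient factors if $q=1$. We set $\omega_i=1$.

The operators $B_i$ do not depend on $k$. All the points $z_i^k$ lie in a fixed bounded set, and $u^k=\sum_ig_i^k$.

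Write $g_i^{k+1}-g_i^k=a_i^k+b_i^k$, where
$$a_i^k=\gamma_i^k(B_iz_{i-1}^{k+1}-B_iz_{i-1}^k),\qquad b_i^k=(\gamma_i^{k+1}-\gamma_i^k)B_iz_{i-1}^{k+1}.$$
Put $e_k=\sum_i\|b_i^k\|$. Since $\lambda_j$ and $\alpha_j$ are nonincreasing,
$$e:=\sum_{k=0}^{\ell-1}e_k\le C\sigma .$$

**Step 1.** There is a constant $c>0$ such that, for $0\le s\le t\le\ell$,
$$d_t^2+c\sum_{k=s}^{t-1}\sum_{i=1}^p\frac{\|a_i^k\|^2}{\omega_i}\le\Big(d_s+\sum_{k=s}^{t-1}e_k\Big)^2. \tag{3.2}$$

Let $w_i^k=z_i^{k+1}-z_i^k$. Then $w_0^k=-u^k$, $w_p^k=-u^{k+1}$ and $w_i^k=w_{i-1}^k-a_i^k-b_i^k$. By (2.1), (2.2) and $\gamma_i^k\le\omega_i$,
$$\|w_{i-1}^k-a_i^k\|^2+c\|a_i^k\|^2/\omega_i\le\|w_{i-1}^k\|^2.$$
For every $Y\ge0$, the triangle inequality now yields
$$\big(\|w_i^k\|^2+c\|a_i^k\|^2/\omega_i+Y\big)^{1/2}\le\big(\|w_{i-1}^k\|^2+Y\big)^{1/2}+\|b_i^k\|.$$
Iterating over $i$ and $k$ proves (3.2).

**Step 2.** Let $V_i=\sum_{k=s}^{t-1}\|g_i^{k+1}-g_i^k\|$. Then
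$$\sum_{k=s}^td_k^2\le Dd_s+D\sum_iV_i, \tag{3.3}$$
and for $q=1$ we also have
$$\sum_{k=s}^td_k^2\le Dd_s+D\sum_{i\text{ short}}V_i+\Big(\sum_iV_i\Big)^2. \tag{3.4}$$

Define $X_i=\sum_{k=s}^{t-1}\langle g_i^{k+1}-g_i^s,u^{k+1}\rangle$. Then
$$\sum_{k=s}^td_k^2=\langle u^s,z^s-z^{t+1}\rangle+\sum_iX_i .$$
Summation by parts gives
$$X_i=\sum_{k=s}^{t-1}\langle g_i^{k+1}-g_i^k,\,z^{k+1}-z^{t+1}\rangle\le DV_i,$$
which proves (3.3).

Now let $q=1$ and let $i$ be long, so that $B_i=\nabla\phi$ with $\phi$ convex. By convexity,
$$\sum_{k=s}^{t-1}\langle g_i^{k+1},-w_{i-1}^k\rangle\le\phi(z_{i-1}^s)-\phi(z_{i-1}^t)\le\sum_{k=s}^{t-1}\langle g_i^s,-w_{i-1}^k\rangle .$$
Since $u^{k+1}=-w_{i-1}^k+\sum_{j\ge i}(g_j^{k+1}-g_j^k)$, it follows that
$$X_i\le\sum_{k=s}^{t-1}\Big\langle g_i^{k+1}-g_i^s,\sum_{j\ge i}(g_j^{k+1}-g_j^k)\Big\rangle\le V_i\sum_jV_j.$$
Using this bound for the long steps and $X_i\le DV_i$ for the short ones gives (3.4).

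**Step 3.** We have
$$\rho\le C(\sigma+\ell^{-1/2})\ \text{ if }q=2,\qquad \min\{\rho,\rho^2/\lambda_m\}\le C(\sigma+\ell^{-1})\ \text{ if }q=1. \tag{3.5}$$

We may assume $\rho>0$. Fix $\eta\in(0,1/2]$, and suppose for the moment that $e\le\eta\rho$.

By (3.2), the numbers $\hat d_k=d_k+\sum_{j=k}^{\ell-1}e_j$ are nonincreasing, and $\hat d_\ell=\rho$. Hence $\{0,\dots,\ell\}$ is partitioned into the intervals
$$\{k:\ d\le\hat d_k<(1+\eta)d\},\qquad d=(1+\eta)^j\rho,\quad j=0,1,\dots$$
Consider a nonempty one, say $\{s,\dots,t\}$, with $J$ elements. On it $d_k\ge(1-\eta)d\ge d/2$, and in particular $d\le2D$. The right side of (3.2) is at most $(1+\eta)^2d^2$. Thus $c$ times the double sum in (3.2) is at most $4\eta d^2$. By the Cauchy–Schwarz inequality,
$$V_i\le Cd\sqrt{\omega_i\eta J}+d. \tag{3.6}$$

If $q=2$, choose $\eta=1/2$. Then (3.3) and (3.6) give $Jd^2\le Cd\sqrt J$, so $J\le C/d^2$. Adding over the intervals gives $\ell\le C/\rho^2$. Therefore either $\rho<2e$ or $\rho\le C\ell^{-1/2}$.

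If $q=1$, then (3.4), (3.6) and $d\le2D$ give
$$Jd^2\le C_1\big(d+d\sqrt{\lambda_m\eta J}+\eta Jd^2\big),$$
with $C_1\ge1$ independent of $\eta$. Choose $\eta=(2C_1)^{-1}\min\{1,\rho/\lambda_m\}$. The last term is then absorbed by the left side, and $\lambda_m\eta\le d$. We obtain $Jd\le C(1+\sqrt{Jd})$, so $J\le C/d$. Adding over the intervals gives $\ell\le C/(\eta\rho)$. Therefore either $\eta\rho<e$ or $\eta\rho\le C/\ell$. This proves (3.5).

**Step 4.** Assertion (a) holds.

By (3.1), $\lambda_{j+1}^{-q}-\lambda_j^{-q}\to0$, and so $\lambda_n^{-q}=o(n)$. Fix $R>0$. For large $n$, take $\ell=\lceil R\lambda_n^{-q}\rceil$ and $m=n-\ell N$. Then $m\to\infty$ and
$$\lambda_{n+N}^{-q}-\lambda_m^{-q}=o(\lambda_n^{-q}).$$
Consequently $\lambda_m/\lambda_n\to1$, $\lambda_{n+N}/\lambda_n\to1$ and $\sigma=o(\lambda_n)$.

Let $r=\limsup\|x_{n+N}-x_n\|/\lambda_n$. From (3.5) we get $r\le CR^{-1/2}$ if $q=2$, and $\min\{r,r^2\}\le C/R$ if $q=1$. Letting $R\to\infty$ gives $r=0$.

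**Step 5.** Assertion (a) implies (b) and (c). This step does not use (3.1).

Put $v_j=x_j-\lambda_jA_1x_j$, $r_j=\|v_j-y_j\|$ and $R_n=\sum_{j=n}^{n+N-1}r_j$. For $y\in F$, expanding the squares in (1.1) and using (2.2) gives
$$
\begin{aligned}
\|x_{n+N}-y\|^2\le{}&\|x_n-y\|^2+C\lambda_n^2\\
&-\sum_{j=n}^{n+N-1}\Big[cr_j^2+2\lambda_j\langle A_1x_j,x_j-y\rangle+2\mu\alpha_j\langle A_2y_j,y_j-y\rangle\Big].
\end{aligned}\tag{3.7}
$$
By (a) and (C2),
$$\sum_{j=n}^{n+N-1}\big[cr_j^2+2\lambda_j\langle A_1x_j,x_j-y\rangle\big]\le o(\lambda_n). \tag{3.8}$$
In particular $R_n\to0$.

For $n\le j<n+N$, the points $x_j,v_j,y_j$ are within $R_n+C\lambda_n$ of $x_n$. Each $T_i$ is applied to one of these $v_j$, so
$$\max_i\|x_j-T_ix_j\|\le C(R_n+\lambda_n)\to0\qquad(n\le j<n+N). \tag{3.9}$$
By Proposition 2.1(ii), all weak cluster points lie in $F$.

Dividing (3.8) by $\sum_{j=n}^{n+N-1}\lambda_j$, we find
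$$\limsup_n\langle A_1x_n,x_n-y\rangle\le0\qquad(y\in F).$$
Monotonicity of $A_1$ and Proposition 2.1(iii) now give (W).

Finally, let $\bar x\in\Omega$. Then $\liminf\langle A_1\bar x,x_n-\bar x\rangle\ge0$, while
$$\nu\|A_1x_n-A_1\bar x\|^2+\langle A_1\bar x,x_n-\bar x\rangle\le\langle A_1x_n,x_n-\bar x\rangle.$$
Hence all three terms tend to zero. If $A_1=\nabla f$, then $f$ is convex and $f(x_n)-f(\bar x)$ lies between the two inner products. This proves (c). ∎

We turn to necessity, for which (C3) is not needed.

**Theorem 3.2.** Let $\dim H=\infty$, assume (C1) and (C2), and suppose that one of the following holds:

- (i) $\liminf n\lambda_n<\infty$;
- (ii) $\liminf n\lambda_n^2<\infty$ and $\alpha_n=O(1/(n\log n))$.

Then there exist a bounded closed convex set $K\ni0$, a linear firmly nonexpansive operator $M$ and a continuous linear functional $f$ such that, for
$$T_1=\dots=T_N=P_KM,\qquad A_1=\nabla f,\qquad A_2=\frac1{2\mu}I,\qquad x_0=0,$$
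we have:

- (a) $\Omega=\{0\}$, and $\{x_n\}$ is bounded;
- (b) $\limsup f(x_n)>0$, and both (S) and (W) fail.

In case (i), $M$ is self-adjoint with $0\le M\le I$, so $P_KM$ is of gradient type.

**Proof.** We build the example from infinitely many orthogonal components. In each, the early large steps create a displacement that meets a constraint much later. By then the steps are too small to stop it from pushing the iterate away from the solution.

Let $E$ be a separable Hilbert space, let $M$ be a linear operator on $E$ with $\|M\|<1$, and let $b\in E$. Define $\zeta_0=0$ and $\zeta_{n+1}=(1-\alpha_n/2)M(\zeta_n+\lambda_nb)$. Thus
$$\zeta_n=\sum_{j=0}^{n-1}\lambda_j\pi_{j,n}M^{n-j}b.$$
Given a unit vector $\psi\in E$ and integers $s<t$, we call these data a *$B$-pulse* if
$$\|\zeta_n\|\le B\ \text{ and }\ \langle\zeta_n,\psi\rangle\le1\quad(n\le s),\qquad \langle\zeta_t,\psi\rangle\ge3,\qquad \sum_{n=s}^{t-1}\lambda_n\le B. \tag{3.10}$$

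**Step 1.** In case (i), for some $B$ there is a sequence of $B$-pulses with $s\to\infty$, $\|b\|\to0$ and $M$ self-adjoint and positive.

Let $s\to\infty$ through integers for which $s\lambda_s$ stays bounded, and put $t=20s$. Then $\sum_{n=s}^{t-1}\lambda_n$ is bounded, so $\pi_{s,t}\to1$ by (C2). Take
$$E=\mathbb R^2,\qquad M=\mathrm{diag}(e^{-1/t},e^{-2/t}),\qquad b=\frac{20\sqrt2}{\Lambda_s}(1,1),\qquad \psi=\frac{(1,-1)}{\sqrt2}.$$
By Lemma 2.2, $\|b\|\to0$ and $\|\zeta_n\|\le40$ for $n\le s$. With $G(u)=e^{-u}-e^{-2u}$,
$$\langle\zeta_n,\psi\rangle=\frac{20}{\Lambda_s}\sum_{j<n}\lambda_j\pi_{j,n}\,G\Big(\frac{n-j}t\Big).$$
Since $0\le G(u)\le u$ for $u\ge0$, this is at most $1$ for $n\le s$. Since $G\ge1/5$ on $[1/2,1]$, the terms with $j<s$ give $\langle\zeta_t,\psi\rangle\ge4\pi_{s,t}$. This is at least $3$ for large $s$.

**Step 2.** In case (ii), for some $B$ there is a sequence of $B$-pulses with $s\to\infty$, $\|b\|\to0$ and $M$ firmly nonexpansive.

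Let $s\to\infty$ through integers for which $s\lambda_s^2$ stays bounded. Put $r=\lceil\sqrt s\,\rceil$ and $\vartheta=1-r^{-2}$. The hypothesis on $\alpha_n$ gives a constant $c_0\in(0,1]$ such that, for all large $r$,
$$\vartheta^{2r^2}\pi_{\lfloor r/2\rfloor,\,2r^2}\ge c_0.$$
Fix an integer $Q$ with $\kappa:=(Q-1)/4\ge16/c_0^2$, and put $t=s+Qr$. Then $t\le2r^2$ for large $r$. The sum $\sum_{n=s}^{t-1}\lambda_n$ is at most $Qr\lambda_s$, which is bounded.

Regard $E=L^2([-1,1];\mathbb C)$ as a real Hilbert space. Let $U$ be multiplication by $e^{\mathrm i\tau/r}$, where $\tau\in[-1,1]$, and let $M=\vartheta U$. This operator is firmly nonexpansive because $\cos(\tau/r)\ge\vartheta$. The unit vector $\varphi(\tau)=\sqrt{1-|\tau|}$ satisfies
$$\langle U^j\varphi,\varphi\rangle=\Phi(j/r),\qquad \Phi(u)=\Big(\frac{\sin(u/2)}{u/2}\Big)^2.$$
We have $0\le\Phi(u)\le4/u^2$, and $\Phi\ge1/2$ on $[0,1]$. Set
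$$W=\frac{2\Lambda_r}{c_0},\qquad b=\frac\kappa W(\varphi-U^{-Qr}\varphi),\qquad\psi=U^t\varphi.$$
Then $\|b\|\to0$ by Lemma 2.2. The terms of $\Lambda_r$ with $j\ge\lfloor r/2\rfloor$ show that $r\lambda_r\le W$.

Fix $n$. Let $w_j=\lambda_j\pi_{j,n}\vartheta^{n-j}$ for $0\le j<n$, and let $w_j=0$ for all other integers $j$. The sum of $w_j$ over a block $lr\le j<(l+1)r$ is at most $\Lambda_r$ if $l=0$, and at most $r\lambda_r$ if $l\ge1$. In either case it is at most $W$. Therefore, for every $u\ge Q$,
$$\frac\kappa W\sum_jw_j\,\Phi(u+j/r)\le\kappa\sum_{l\ge0}\frac4{(Q+l)^2}\le1. \tag{3.11}$$
Now
$$\langle\zeta_n,\psi\rangle=\frac\kappa W\sum_jw_j\Big[\Phi\Big(\frac{t-n+j}r\Big)-\Phi\Big(\frac{t-n+j}r+Q\Big)\Big].$$
For $n\le s$ this is at most $1$, by (3.11). For $n=t$ we have $\sum_{j<r}w_j\ge c_0\Lambda_r=c_0^2W/2$. Hence
$$\langle\zeta_t,\psi\rangle\ge\kappa c_0^2/4-1\ge3.$$

It remains to bound
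$$\zeta_n=\frac\kappa W\sum_j(w_j-w_{j-Qr})U^{n-j}\varphi .$$
Split $w=w'+w''$, where $w'$ is supported on $j<r$ and $w''$ on $j\ge r$. Clearly $\sum_j|w'_j-w'_{j-Qr}|\le2W$.

On its support, $w''$ is a nonincreasing sequence bounded by $\lambda_r$, multiplied by a nondecreasing sequence in $[0,1]$. Its upward jumps, including the initial one, therefore total at most $\lambda_r$. So its total variation is at most $2\lambda_r$, and
$$\sum_j|w''_j-w''_{j-Qr}|\le2Qr\lambda_r\le2QW.$$
Thus $\|\zeta_n\|\le2\kappa(Q+1)$, and (3.10) holds with a fixed $B$.

**Step 3.** We construct the problem.

Choose $B$-pulses $(E_k,M_k,b_k,\psi_k,s_k,t_k)$, $k\ge1$, from Step 1 or Step 2, with $s_k\to\infty$ and $\|b_k\|\le2^{-k}$. Put
$$\xi_{k,n}=\|b_k\|\sum_{j<n}\lambda_j\|M_k\|^{n-j}.$$
For fixed $k$ we have $\xi_{k,n}\to0$ as $n\to\infty$. Also $\xi_{k,n}\le n\lambda_0\|b_k\|$. Taking the $\|b_k\|$ successively small enough, we can therefore make the finite sets $\{n:\xi_{k,n}>2^{-k}\}$ pairwise disjoint.

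We work in $\mathbb R\oplus\bigoplus_kE_k$, whose points we write as $(h,z)$. This space embeds isometrically in $H$, and the data extend to $H$ by letting $M$ and $f$ vanish on the orthogonal complement. Let $R=2B+1$, and define
$$M(h,z)=(h,(M_kz_k)_k),\qquad f(h,z)=\frac h{4B}-\sum_k\langle b_k,z_k\rangle,$$
$$K=\{(h,z):\ h\ge0,\ \ \|z_k\|\le R\ \text{ and }\ \langle z_k,\psi_k\rangle\le h+2\ \text{ for all }k\}.$$
We shall make $K$ bounded in Step 5. By Proposition 2.1(i), $F=K\cap(\mathbb R\times\{0\})$. Hence $\Omega=\{0\}$.

Write $x_n=(h_n,(z_{k,n})_k)$. One iteration has the form
$$\tilde h=h_n-\frac{\lambda_n}{4B},\qquad \tilde z_k=M_k(z_{k,n}+\lambda_nb_k),$$
$$(h',z')=P_K(\tilde h,\tilde z),\qquad x_{n+1}=\Big(1-\frac{\alpha_n}2\Big)(h',z').$$
In particular $x_n\in K$ for all $n$.

**Step 4.** The sequence $\{x_n\}$ is bounded, and $h_{t_k}\ge1/4$ for all large $k$.

By minimality, $z_k'$ is the projection of $\tilde z_k$ onto the section
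$$\{v\in E_k:\ \|v\|\le R,\ \langle v,\psi_k\rangle\le h'+2\}.$$
The section contains $0$, so $\|z_k'\|\le\|\tilde z_k\|$. Hence $\|z_{k,n}\|\le\min\{R,\xi_{k,n}\}$, and the disjointness in Step 3 gives $\sum_k\|z_{k,n}\|\le R+1$.

For $h\ge R$ the constraints involving $\psi_k$ are redundant, so $h'\le\max\{\tilde h,R\}$. By induction, $h'$ and $h_n$ always lie in $[0,R]$. This proves boundedness.

Fix $k$, and let $s,t,\zeta_n$ belong to the $k$th pulse. Suppose that $n<s$ and $z_{k,n}=\zeta_n$. Then $\tilde z_k=\zeta_{n+1}/(1-\alpha_n/2)$, so (3.10) gives $\|\tilde z_k\|\le2B$ and $\langle\tilde z_k,\psi_k\rangle\le2$. The projection leaves this component unchanged. By induction, $z_{k,s}=\zeta_s$.

For $s\le n<t$ we have $\|\tilde z_k\|\le B+B\|b_k\|<R$. Projection onto a half-space containing $0$ does not increase the norm, so
$$z_k'=\tilde z_k-m_n\psi_k\quad\text{with }m_n\ge0,\qquad\|z_k'\|<R.$$
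For small $\varepsilon>0$, the point $(h'+\varepsilon,z'+\varepsilon\psi_k)$ belongs to $K$. The variational inequality for $P_K$ then gives $h'\ge\tilde h+m_n$.

Put $\Sigma=\sum_{n=s}^{t-1}m_n$. Adding these inequalities, and using $h_s\ge0$, $h'\le R$ and (3.10), we obtain
$$h_t\ge\Sigma-\frac14-\frac R2\sum_{n=s}^{t-1}\alpha_n.$$
On the other hand, $\|z_{k,t}-\zeta_t\|\le\Sigma$ and $x_t\in K$, so
$$h_t\ge\langle z_{k,t},\psi_k\rangle-2\ge1-\Sigma.$$
By (C2) and (3.10), $\sum_{n=s}^{t-1}\alpha_n\to0$ as $k\to\infty$. Adding the two lower bounds gives $2h_{t_k}\ge3/4-o(1)$.

**Step 5.** Assertions (a) and (b) hold with a bounded set $K$.

Intersect $K$ with a closed ball centred at $0$ that contains all $y_n$. This changes neither the iterates nor the equality $\Omega=\{0\}$.

Each component $z_{k,n}$ tends to $0$ as $n\to\infty$, so the $z$-part of the bounded sequence $\{x_n\}$ tends weakly to $0$. Therefore $\limsup f(x_n)\ge1/(16B)$, and some weak cluster point is different from $0$. Thus (W) fails. By Step 5 of the proof of Theorem 3.1, so does (S). ∎

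**Proof of the Main Theorem.** Under (C3), the condition $n\lambda_n^q\to\infty$ implies (3.1). Sufficiency therefore follows from Theorem 3.1. Necessity follows from Theorem 3.2. ∎

**Remark 3.1.** In the setting of Theorem ZWY, (1.2) gives $x_n\to x^*$ and
$$x_{n+1}-x_n=-\mu\alpha_n(A_2x^*+o(1)).$$
Take the inner product with $A_2x^*$ and sum over $n$. Since $\sum\alpha_n=\infty$, it follows that $A_2x^*=0$.

For $N\ge2$, (1.2) can fail for every choice of steps. With $H=\mathbb R$, $T_1=P_{[0,1]}$, $T_2=I$ and $A_1\equiv1$, every second iteration has $|x_n-y_n|=\lambda_n$.

**Remark 3.2.** In case (i) of Theorem 3.2, the mapping can be taken to be a product of two metric projections. Following Halmos [20], put $Z=(M-M^2)^{1/2}$. The block operator $\begin{pmatrix}M&Z\\Z&I-M\end{pmatrix}$ is the orthogonal projection onto a subspace $V$ of $H\oplus H$, and $P_{K\times\{0\}}P_V(x,0)=(P_KMx,0)$.

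**Remark 3.3.** Some restriction on $\alpha_n$ is needed in case (ii). Let $N=1$ and $\mu<2\beta/L^2$, assume (C1)–(C3), and let $\{x_n\}$ be bounded. The contraction estimate in Step 2 of the proof of [5, Theorem 3.1] gives, for some $\tau>0$,
$$\|x_{n+1}-x_n\|\le(1-\tau\alpha_n)\|x_n-x_{n-1}\|+C(\lambda_{n-1}-\lambda_n+\alpha_{n-1}-\alpha_n).$$
If $n\alpha_n\to\infty$, division by $\lambda_n$ and Lemma 2.1 yield (S). For general averaged mappings, we do not determine the exact condition when $\alpha_n$ lies between this range and $O(1/(n\log n))$.

Theorem 3.1 does not say which point of $\Omega$ is selected. Once (W) is known, a standard argument (compare [5,9]) settles this under an additional condition on the data.

**Corollary 3.1.** In Theorem 3.1, suppose also that $\sum\alpha_n=\infty$, that $\lambda_n^2=o(\alpha_n)$, and that for some $\kappa\ge0$,
$$\langle A_1x^*,x^*-x\rangle\le\kappa\max_i\|x-T_ix\|\qquad(x\in H). \tag{3.12}$$
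Then $x_n\to x^*$ strongly. Condition (3.12) holds if $T_i=P_{C_i}$ and $-A_1x^*$ is a sum of normal vectors to the sets $C_i$ at $x^*$.

**Proof.** Use (3.7) with $y=x^*$. By monotonicity, (3.12) and (3.9),
$$-\langle A_1x_j,x_j-x^*\rangle\le C(R_n+\lambda_n).$$
Young's inequality gives $C\lambda_nR_n-c\sum_jr_j^2\le C'\lambda_n^2$.

By (W), $\liminf\langle A_2x^*,x_n-x^*\rangle\ge0$. Hence, for $n\le j<n+N$,
$$\langle A_2y_j,y_j-x^*\rangle\ge\beta\|x_n-x^*\|^2-o(1).$$
With $s_n=2\mu\beta\sum_{j=n}^{n+N-1}\alpha_j$, we arrive at
$$\|x_{n+N}-x^*\|^2\le(1-s_n)\|x_n-x^*\|^2+o(s_n).$$
Apply Lemma 2.1 to the tail of each residue class modulo $N$.

For the last assertion, a normal vector $\xi_i$ to $C_i$ at $x^*$ satisfies $\langle\xi_i,x-x^*\rangle\le\|\xi_i\|\,\|x-P_{C_i}x\|$. Adding over $i$ gives (3.12). ∎

## 4 Applications to constrained pseudoinverse

Let $K\subset H$ be nonempty, bounded, closed and convex. Let $A$ be a bounded linear operator on $H$, and let $b\in H$. The set $A(K)$ is weakly compact, so the set $S_b$ of minimizers of $\|Ax-b\|$ over $K$ is nonempty.

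Let $\theta$ be a convex function whose gradient $\theta'$ is strongly monotone and Lipschitz continuous. Its minimizer over $S_b$ is the constrained generalized pseudoinverse $A^\dagger_{K,\theta}(b)$; see [1,2,5].

Suppose first that $K=\bigcap_{i=1}^NK_i$, where the $K_i$ are closed and convex and one of them is bounded. The following iteration uses only the projections onto the individual sets:
$$y_n=P_{K_{[n+1]}}\big(x_n-\lambda_nA^*(Ax_n-b)\big),\qquad x_{n+1}=y_n-\mu\alpha_n\theta'(y_n). \tag{4.1}$$

**Theorem 4.1.** Assume (C1), (C2) and $\lambda_n-\lambda_{n+1}=o(\lambda_n^2)$, and write $x^\dagger=A^\dagger_{K,\theta}(b)$. The sequence (4.1) has the following properties.

- (a) $Ax_n\to P_{A(K)}b$ strongly, and all weak cluster points of $\{x_n\}$ lie in $S_b$.
- (b) If $A$ is injective, then $x_n\rightharpoonup x^\dagger$.
- (c) Suppose that $\sum\alpha_n=\infty$, that $\lambda_n^2=o(\alpha_n)$, and that $A^*(b-Ax^\dagger)$ is a sum of normal vectors to the $K_i$ at $x^\dagger$. Then $x_n\to x^\dagger$ strongly.

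**Proof.** Take $T_i=P_{K_i}$, $A_1x=A^*(Ax-b)$ and $A_2=\theta'$, so that $\Omega=S_b$. Every $N$th point $y_n$ lies in a fixed bounded set, and hence $\{x_n\}$ is bounded. Theorem 3.1 with $q=1$ gives (W) and
$$\|Ax_n-Ax^\dagger\|^2=\langle A_1x_n-A_1x^\dagger,x_n-x^\dagger\rangle\to0.$$
Since $Ax^\dagger=P_{A(K)}b$, this proves (a). If $A$ is injective, then $S_b=\{x^\dagger\}$, which gives (b). Assertion (c) follows from Corollary 3.1. ∎

Assertions (a) and (b) require neither $b\in A(K)$ nor any regularity of the intersection. The choice $\lambda_n=(n+1)^{-2/3}$, $\alpha_n=(n+1)^{-1}$ meets all the step-size conditions, including those in (c).

Finally, consider the algorithm of [5, Theorem 4.1]. It is Algorithm I with $N=1$, $A_2=\theta'$, an arbitrary inverse strongly monotone $A_1$, and
$$Tx=P_K\big(x-\gamma A^*(Ax-b)\big),\qquad\gamma>0,\quad\gamma\|A\|^2<2.$$
Here $\mathrm{Fix}(T)=S_b$.

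**Corollary 4.1.** Let $\dim H=\infty$ and assume (C1)–(C3). For this algorithm, with $K$ bounded, the following are equivalent:

- (a) $\|x_n-y_n\|=o(\lambda_n)$ for all data and starting points;
- (b) for all data and starting points, every weak cluster point of $\{x_n\}$ lies in $\mathrm{VI}(S_b,A_1)$;
- (c) $n\lambda_n\to\infty$.

**Proof.** The mapping $T$ is of gradient type and has bounded range. Also $\|x_{n+1}-y_n\|=O(\alpha_n)=o(\lambda_n)$. So (c) implies (a) and (b), by Theorem 3.1.

If (c) fails, take the example of Theorem 3.2(i). It has the present form, with $A=(I-M)^{1/2}$, $b=0$, $\gamma=1$ and $\theta(x)=\|x\|^2/(4\mu)$. It violates both (a) and (b). ∎
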